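\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\slhc}[1]{\mathfrak{sl}(#1)}
\newcommand{\MST}[1]{\mathtt{MST}(#1)}
\newcommand{\total}[2]{\Vert #1\Vert_{#2}}

\begin{document}

\title{A Counting Proof of the Likelihood Characterization of\\ Single Linkage Hierarchical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When pairwise distances are measured with noise, the dendrogram computed from them is a statistical estimate. Zhu, Guralnik, Wang, Li and Moran showed that, under natural conditions on the noise model, single linkage hierarchical clustering (SLHC) agrees with the maximum partial profile likelihood estimator (MPPLE). We give a short, self-contained proof of their theorem. A count of the clusters at each resolution replaces all of the edge exchanges between spanning trees in the original argument. The count bounds the likelihood, shows that the bound is attained, and shows that only one ultra-metric attains it. Ties among the measurements need no separate treatment. We also include a short proof of the accompanying consistency theorem.
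\end{abstract}

\noindent\textbf{AMS Subject Classification:} 62H30; 62H12; 05C05

\section{Introduction}\label{section:introduction}
Hierarchical clustering (HC) turns a table of pairwise distances into a nested family of partitions. In many applications, from phylogenetics to sensor networks, the distances are only known through noisy measurements. One would then like to know which principle of estimation, if any, a given HC method follows.

Single linkage hierarchical clustering (SLHC) is a natural first case, since it can be read off a minimum spanning tree (MST)~\cite{GowerRoss} and is stable under perturbation of the distances~\cite{CM}. Zhu, Guralnik, Wang, Li and Moran~\cite{Zhu} introduced a partial profile likelihood, which scores a candidate dendrogram by the measurements along one of its MSTs. Their main result~\cite[Theorem~3.3]{Zhu} states that, under two monotonicity conditions, the maximizer has the same chain of partitions as the SLHC of the data. If each measurement is also the maximum likelihood estimate (MLE) of the distance it measures, the heights agree as well. A companion paper~\cite{ZhuMLE} treats the full likelihood numerically.

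The only earlier proof of this theorem that we know is the original one. It moves the optimization to a space of weighted spanning trees, and returns to ultra-metrics through a map that takes maxima along tree paths. This passage rests on a description of MSTs in terms of that map~\cite[Proposition~A.1]{Zhu}, which is proved by two edge exchange arguments and the characterization of SLHC as the largest ultra-metric below a weight. A further exchange argument, applied to a closest pair of trees, compares the MSTs of two weights~\cite[Lemma~2.2]{Zhu}.

We keep from~\cite{Zhu} the step of maximizing each factor of the likelihood separately. The rest is derived from the fact that deleting $k$ edges of a tree leaves $k+1$ components. Integrated over all resolutions, this fact bounds the weight of a spanning tree by a quantity that depends only on the dendrogram, and the theorem follows from the case of equality. The proof uses no edge exchanges, no path-maximum map and no extremal characterization of SLHC.

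The counting lemma itself (Lemma~\ref{lemma:count}) is classical. Its integral formula is a standard tool for random MSTs~\cite{AvramBertsimas,Janson}. Its equality criterion contains the theorem of Gower and Ross~\cite{GowerRoss}, and appears for matroids in Ardila and Klivans~\cite[Proposition~1]{ArdilaKlivans}. We prove it in full, using Kruskal's construction~\cite{Kruskal} and the summation over thresholds familiar from the theory of the greedy algorithm~\cite{Edmonds}. Along the way we also recover the known fact that SLHC preserves the weights on an MST (see~\cite[Section~3]{Ardila}). Our contribution is the direct deduction of the estimation theorem from this one count.

Section~\ref{section:prelim} fixes notation and states the lemma, whose proof is in Appendix~\ref{app:count}. The main theorem is stated and proved in Section~\ref{section:estimation}. Section~\ref{section:consistency} deals with consistency, and Section~\ref{section:conclusion} concludes.

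\section{Preliminaries}\label{section:prelim}
Throughout, $O$ is a set of $n\geq2$ points, and $\binom{O}{2}$ is the edge set of the complete graph on $O$.

\subsection{Weights and Dendrograms}
A \emph{weight} $w$ assigns a number $w_e\geq0$ to each edge $e=ab$, with the convention $w_{aa}=0$. It is \emph{strict} if it is positive on every edge. For a set $F$ of edges, let $[F]$ be the partition of $O$ into the connected components, or \emph{clusters}, of the graph $(O,F)$. The \emph{threshold sets} and the \emph{dendrogram} of $w$ are given by
\[
 E_w(r):=\{e : w_e\leq r\},\qquad \beta_w(r):=[E_w(r)]\qquad(r\geq0).
\]
Both are right-continuous step functions of $r$.

A weight $u$ is an \emph{ultra-metric} if $u_{ac}\leq\max\{u_{ab},u_{bc}\}$ for all $a,b,c\in O$. Equivalently, ``$u_{ab}\leq r$'' is an equivalence relation for every $r\geq 0$. Its classes are then the clusters of $\beta_u(r)$, so \emph{an ultra-metric is determined by its dendrogram}. The \emph{structure} of $u$ is the chain of partitions $\{\beta_u(r):r\geq0\}$.

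\subsection{Single Linkage and Spanning Trees}
\subsubsection{Definition of SLHC}
For a weight $w$, let $\slhc{w}_{ab}$ be the least $r$ at which $a$ and $b$ share a cluster of $\beta_w(r)$. Thus $\slhc{w}_{ab}\leq r$ holds exactly when $a$ and $b$ share a cluster of $\beta_w(r)$. It follows that $\slhc{w}$ is an ultra-metric, strict if $w$ is strict, and that
\begin{equation}\label{eq:sl}
 \beta_{\slhc{w}}=\beta_w,\qquad \slhc{w}\leq w.
\end{equation}
The inequality holds because the edge $ab$ itself joins $a$ to $b$ at $r=w_{ab}$.

\subsubsection{Counting Clusters}
We regard a spanning tree $T$ on $O$ as a set of edges. Write $\total{T}{w}:=\sum_{e\in T}w_e$, and let $\MST{w}$ be the set of spanning trees minimizing this sum. With $|R|$ denoting the number of clusters of a partition $R$, put
\[
 A(w):=\int_0^\infty\bigl(|\beta_w(r)|-1\bigr)\,\mathrm{d}r.
\]
This number is finite and depends only on the dendrogram of $w$.

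\begin{lemma}\label{lemma:count}
For every weight $w$, the minimum of $\total{T}{w}$ over all spanning trees is $A(w)$. A spanning tree $T$ attains it if and only if
\begin{equation}\label{eq:criterion}
 [T\cap F]=[F]\quad\text{for every threshold set $F$ of $w$.}
\end{equation}
\end{lemma}
The proof is given in Appendix~\ref{app:count}.

\section{Estimation of SLHC}\label{section:estimation}
\subsection{The Statistical Model}
In the model of~\cite{Zhu}, an unknown metric $\boldsymbol{\theta}=(\theta_e)$ on $O$ is observed through independent positive measurements $x=(x_e)$. The density of $x_e$ is $G_{\theta_e}$, taken from a fixed family $(G_\theta)_{\theta>0}$. The parameter of interest is the strict ultra-metric $\slhc{\boldsymbol{\theta}}$.

For each possible value $s$ of a single measurement, let $\hat\theta(s)$ be the MLE, that is, the unique maximizer of $\theta\mapsto G_\theta(s)$. (For non-unique maximizers, see Remark~\ref{rem:selection}.) The maximum value is denoted by
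\[
 g(s):=G_{\hat\theta(s)}(s)>0.
\]

\subsection{Partial Profile Likelihood}
Let $u$ be a strict ultra-metric and $T\in\MST{u}$. Given $(T,u)$, the model places a prior on metrics $\boldsymbol{\theta}$ that agree with $u$ on $T$. Under each of these metrics, and hence under any such prior, the measurements along $T$ have joint density $\prod_{e\in T}G_{u_e}(x_e)$. The \emph{partial profile likelihood} of~\cite{Zhu} is the largest of these densities:
\begin{equation}\label{eq:likelihood}
 \mathcal{L}_{pp}(u;x)=\max_{T\in\MST{u}}\ \prod_{e\in T}G_{u_e}(x_e).
\end{equation}
An MPPLE is a strict ultra-metric $u$ that maximizes~\eqref{eq:likelihood}.

\begin{theorem}[{Zhu et al.~\cite[Theorem~3.3]{Zhu}}]\label{thm:main}
Suppose that $\hat\theta$ is strictly increasing and $g$ is strictly decreasing. Then every measurement $x$ has exactly one MPPLE, namely $\hat u=\slhc{\hat\theta\circ x}$. Moreover:
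\begin{enumerate}
 \item $\hat u$ and $\slhc{x}$ have the same structure.
 \item If also $\hat\theta(s)=s$ for all $s$, then $\hat u=\slhc{x}$.
\end{enumerate}
\end{theorem}

The two numbered assertions form the statement in~\cite{Zhu}, and the formula for $\hat u$ is implicit in the proof given there. The measurement $x$ may have ties and need not satisfy the triangle inequality.

\begin{proof}
Fix $K>\max_e g(x_e)$ and define strict weights
\[
 y_e:=\hat\theta(x_e),\qquad z_e:=\log\bigl(K/g(x_e)\bigr).
\]
Both are strictly increasing functions of $x_e$, so $x$, $y$ and $z$ have the same family of threshold sets. In particular $\MST{z}=\MST{y}$, by~\eqref{eq:criterion}.

For any strict ultra-metric $u$ and any $T\in\MST{u}$, the definition of $g$ and Lemma~\ref{lemma:count} give
\begin{equation}\label{eq:bound}
 \prod_{e\in T}G_{u_e}(x_e)\ \leq\ \prod_{e\in T}g(x_e)
 \ =\ K^{n-1}\exp\bigl(-\total{T}{z}\bigr)\ \leq\ K^{n-1}\exp\bigl(-A(z)\bigr).
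\end{equation}
The right-hand side depends on neither $u$ nor $T$. Equality holds throughout if and only if $u=y$ on $T$ and $T\in\MST{z}=\MST{y}$.

\emph{The bound is attained at $v:=\slhc{y}$.} Take any $T\in\MST{y}$. By Lemma~\ref{lemma:count} and~\eqref{eq:sl},
\[
 A(v)\leq\total{T}{v}\leq\total{T}{y}=A(y)=A(v).
\]
Hence $T\in\MST{v}$ and, since $v\leq y$, also $v=y$ on $T$. So the pair $(T,v)$ gives equality in~\eqref{eq:bound}.

\emph{It is attained nowhere else.} If $(T,u)$ gives equality, then $T$ is an MST of both $u$ and $y$, and these weights agree on $T$. By~\eqref{eq:criterion} and~\eqref{eq:sl}, for every $r\geq0$,
\[
 \beta_u(r)=[T\cap E_u(r)]=[T\cap E_y(r)]=\beta_y(r)=\beta_v(r).
\]
Therefore $u=v$.

Finally, by~\eqref{eq:sl}, the structure of $\slhc{w}$ consists of the partitions $[F]$ with $F$ a threshold set of $w$. These are the same for $w=x$ and $w=y$, which proves the first assertion. Under the hypothesis of the second, $y=x$.
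\end{proof}

\begin{remark}\label{rem:selection}
Uniqueness of the one-dimensional MLE was used only to deduce $u=y$ on $T$ from equality in~\eqref{eq:bound}. If $\hat\theta(s)$ is instead a chosen maximizer among several, the same proof shows that $\slhc{\hat\theta\circ x}$ is an MPPLE. It also shows that this is the only MPPLE obtained by assigning the chosen estimates $\hat\theta(x_e)$ to the edges of an optimal tree, as is done in~\cite{Zhu}. Both assertions hold for it.
\end{remark}

\subsection{Example: Log-Normal Noise}
The example considered in~\cite{Zhu} is
\[
 G_\theta(s)=\frac{1}{\sigma s\sqrt{2\pi}}\exp\left(-\frac{(\log s-\log\theta)^2}{2\sigma^2}\right).
\]
The exponential factor is at most $1$, with equality only at $\theta=s$. Thus $\hat\theta(s)=s$, and $g(s)=1/(\sigma s\sqrt{2\pi})$ is strictly decreasing. The MPPLE is therefore $\slhc{x}$ for every $\sigma>0$.

\section{Consistency of SLHC}\label{section:consistency}
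Now suppose that every distance is measured $N$ times, and let $\bar{\boldsymbol{\theta}}_N$ be the weight formed by the edgewise MLEs. As in~\cite{Zhu}, we take these one-dimensional estimators to be consistent. The next result then follows from the well-known sup-norm stability of SLHC (see~\cite{CM} and the overview in~\cite{Mazumder}), whose proof we include. This route avoids the restriction to metrics with pairwise distinct distances made in the original argument.

\begin{theorem}[{Zhu et al.~\cite[Theorem~4.2]{Zhu}}]
As $N\to\infty$, the estimate $\slhc{\bar{\boldsymbol{\theta}}_N}$ tends to $\slhc{\boldsymbol{\theta}}$ in probability.
\end{theorem}

\begin{proof}
Let $w,w'$ be weights and $\delta=\Vert w-w'\Vert_\infty$. Then $E_w(r)\subseteq E_{w'}(r+\delta)$ for all $r$, so $\slhc{w'}\leq\slhc{w}+\delta$. By symmetry, $\Vert\slhc{w}-\slhc{w'}\Vert_\infty\leq\delta$. Hence, for every $\varepsilon>0$,
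\[
 \Pr\bigl(\Vert\slhc{\bar{\boldsymbol{\theta}}_N}-\slhc{\boldsymbol{\theta}}\Vert_\infty>\varepsilon\bigr)
 \leq\sum_e\Pr\bigl(|\bar\theta_{N,e}-\theta_e|>\varepsilon\bigr)\longrightarrow0.\qedhere
\]
\end{proof}

\section{Conclusion}\label{section:conclusion}
The agreement of SLHC with the MPPLE comes down to the single bound~\eqref{eq:bound} and its case of equality. The monotonicity conditions on the noise model serve one purpose: they make the measurements, the edgewise estimates and the edgewise negative log-likelihoods share their threshold sets. The argument relies on the partial likelihood being a product over the edges of a tree. It does not address the full likelihood of~\cite{Zhu,ZhuMLE}, which also involves the measurements off the tree.

\begin{thebibliography}{99}

\bibitem{GowerRoss}
Gower JC, Ross GJS. Minimum spanning trees and single linkage cluster analysis. Appl Statist. 1969;18:54--64.

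\bibitem{CM}
Carlsson G, M\'emoli F. Characterization, stability and convergence of hierarchical clustering methods. J Mach Learn Res. 2010;11:1425--1470.

\bibitem{Zhu}
Zhu D, Guralnik DP, Wang X, Li X, Moran B. Statistical properties of the single linkage hierarchical clustering estimator. 2015; arXiv:1511.07715.

\bibitem{ZhuMLE}
Zhu D, Guralnik DP, Wang X, Li X, Moran B. Maximum likelihood estimation for single linkage hierarchical clustering. 2015; arXiv:1511.07944.

\bibitem{AvramBertsimas}
Avram F, Bertsimas D. The minimum spanning tree constant in geometrical probability and under the independent model: a unified approach. Ann Appl Probab. 1992;2:113--130.

\bibitem{Janson}
Janson S. The minimal spanning tree in a complete graph and a functional limit theorem for trees in a random graph. Random Structures Algorithms. 1995;7:337--355.

\bibitem{ArdilaKlivans}
Ardila F, Klivans CJ. The Bergman complex of a matroid and phylogenetic trees. J Combin Theory Ser B. 2006;96:38--49; arXiv:math/0311370.

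\bibitem{Kruskal}
Kruskal JB. On the shortest spanning subtree of a graph and the traveling salesman problem. Proc Amer Math Soc. 1956;7:48--50.

\bibitem{Edmonds}
Edmonds J. Matroids and the greedy algorithm. Math Programming. 1971;1:127--136.

\bibitem{Ardila}
Ardila F. Subdominant matroid ultrametrics. 2004; arXiv:math/0404370.

\bibitem{Mazumder}
Mazumder A, Roy A, Rathore P. On Hamming--Lipschitz type stability of the subdominant (minmax) ultrametric: theory and simple proofs. 2026; arXiv:2608.04014.

\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lemma:count}}\label{app:count}
\begin{proof}
Let $T$ be a spanning tree. The forest $T\cap E_w(r)$ is obtained from $T$ by deleting the edges heavier than $r$, and each deletion adds one component. Hence
\[
 \total{T}{w}=\int_0^\infty\#\{e\in T:w_e>r\}\,\mathrm{d}r
 =\int_0^\infty\Bigl(\bigl|[T\cap E_w(r)]\bigr|-1\Bigr)\,\mathrm{d}r\ \geq\ A(w),
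\]
because $[T\cap E_w(r)]$ refines $[E_w(r)]$. A proper refinement has strictly more clusters, and both partitions are right-continuous step functions of $r$. So equality holds exactly when $T$ satisfies~\eqref{eq:criterion}.

It remains to exhibit one such tree. List all edges in order of non-decreasing weight, and keep each in turn unless its ends are already connected by kept edges. No cycle is created, and at every stage the kept edges have the same components as the edges examined so far. The result is therefore a spanning tree. It satisfies~\eqref{eq:criterion} because every threshold set is an initial segment of the list.
\end{proof}

\end{document}
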